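# An Index Theorem for Branching Bandits with Switching Costs and Non-Deteriorating Projects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider branching bandits, in which new projects appear while others are engaged, when every start of a project incurs a setup cost and every interruption a setdown cost. We find an optimal policy, for any finite number of classes, provided that projects are *non-deteriorating*: a project that remains set up never moves to a class of lower priority. This covers Klimov networks whose operations are memoryless and separately set up. It also covers jobs with known lengths or increasing hazard rates and type-dependent costs. The policy starts a project of highest index and interrupts it according to a single-project stopping problem that ignores all lower-priority work. Under discounting, an adaptive-greedy algorithm gives the indices and the optimal value function. Under average holding costs, in subcritical systems with finite second moments, Klimov's order remains optimal whatever the switching costs. A memoryless operation is then interrupted when an explicit linear function of the queue lengths exceeds the root of a scalar equation. For projects that may deteriorate, we bound the average-cost optimality gap. Jobs may need a one-off setup delay, but the result fails for delays that recur on resumption.

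**Keywords:** branching bandits; Klimov's problem; setup costs; preemption; index policies; hysteresis

## 1. Introduction

### 1.1. Background

The index theorem of Gittins and Jones [1] extends to open systems, where projects keep arriving. Examples are arm-acquiring bandits [2] and Klimov's multi-class queue with feedback, in its nonpreemptive [3] and preemptive [4] forms. The *branching bandits* of Weiss [5] provide a common framework, and [6] gives a general treatment of the M/G/1 queue.

In all of these theorems, interrupting a project is either free or forbidden. In practice it is usually possible at a price, since work must be put away and later set up again.

### 1.2. Switching Costs, Hysteresis, and the Asawa and Teneketzis Index

Banks and Sundaram [7] showed that no index policy is optimal in general under switching costs. Asawa and Teneketzis [8] characterized optimal policies in part, by means of a continuation index and a smaller switching index. The gap between the two produces hysteresis. Niño-Mora [9] allowed for state-dependent setup costs, setdown costs, and setup delays, computed both indices by a two-stage adaptive-greedy method, and found the resulting policy nearly optimal in experiments.

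Exact solutions are known for a batch of jobs [10] and for an unlimited supply of identical projects [11]. Constant-factor approximations for related criteria appear in [12,13]. These results concern systems without arrivals.

For queues, prescribed threshold rules for preemption are evaluated in [14], and a heuristic for spacing costly checkpoints is proposed in [15]. Static priorities with preemption overhead are analyzed in [16]. Bell [17] treats the related problem of turning the server of a priority queue on and off. To our knowledge, no optimal policy was known for Klimov's problem with positive, finite interruption costs.

### 1.3. Motivation and Goals

In an open system there are two reasons to leave a project: it has become worse, or better projects have appeared. The negative result of [7] arises from the first. Our goal is to show that the second can be handled exactly. This requires a different form of hysteresis, in which the engaged project is weighed against the whole backlog of better projects.

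### 1.4. Approach

The work needed to finish a project and its higher-priority descendants does not depend on when the project is interrupted. Interruption decisions therefore have no effect on lower-priority projects.

Under discounting, we combine this observation with the class-by-class induction of Weiss [5] and Tsitsiklis [18]. It plays the part of Whittle's condition for superprocesses [19]. Under average costs, we use the quadratic identities behind the achievable region approach [20,21]. The stopping problems that arise for memoryless projects are clearing problems [22], which fall under the monotone case of optimal stopping [23].

### 1.5. Contributions

1. For non-deteriorating projects and discounted rewards, we give an optimal policy and the optimal value function (Theorem 1).
2. For non-deteriorating projects and average holding costs, under stability and moment assumptions, we give an optimal policy and the optimal cost (Theorem 2). For other projects we bound the optimality gap (Corollary 1).
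3. For memoryless projects, which are always non-deteriorating, the interruption rules are explicit thresholds (Proposition 1 and Theorem 2(c)). Jobs with increasing hazard rates and type-dependent costs are also non-deteriorating (Proposition 2).

Costs are charged per project, as in [9]. Thus, polling models, where all jobs of a class share one setup, are not covered. Neither are recurring setup delays (Section 5.3).

### 1.6. Structure of the Paper and Notation

Section 2 describes the model. Sections 3 and 4 treat the two criteria, and Section 5 gives applications. Table 1 lists the main symbols.

**Table 1.** Main notation.

| Symbol | Meaning |
|---|---|
| $(D,J,A)$ | duration, next class, and offspring of a step |
| $c_k,\ d_k$ | setup and setdown costs |
| $J_i,\ X_i,\ T_i$ | class, total offspring, and elapsed time after $i$ steps of a run |
| $\lambda_m$ | index of the class ranked $m$ |
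| $\Phi,\ \theta$ | backlog measure and interruption threshold |

## 2. Model and Local Priority Policies

### 2.1. Branching Bandits with Switching Costs

Projects belong to classes in a finite set $\mathcal K$. They are engaged one at a time, in uninterruptible *steps*. A step on a class-$k$ project has an outcome $(D,J,A)$, drawn afresh from a joint law that depends only on $k$. The step lasts $D\in\{1,2,\ldots\}$ periods. The project then moves to class $J$, or ends if $J=\partial$, and $A_l<\infty$ new projects of each class $l$ appear. For $l\in\mathcal K$ we write $k\to l$ if $\mathbb P_k(J=l)>0$.

Projects that are not engaged wait unchanged in a *pool*. A *run* begins by taking a project from the pool, paying the setup cost $c_k\ge0$ of its class, and performing a step. After each step that does not end the project, one may continue at no charge or interrupt. Interrupting a project of current class $l$ costs $d_l\ge0$ and returns it to the pool. When a run finishes, the next one begins at once. Policies are nonanticipative and may randomize.

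Initially no project is set up. The pool contains a project of a *permanent* class $\circ$, for which $J=\circ$ surely. Typically this project represents idling, and external arrivals are included in $A$ for every class.

A job whose operations are set up separately is a sequence of projects, each an offspring of the preceding one. In particular, a branching bandit without switching costs can be written with $J=\partial$ for all classes other than $\circ$.

We draw all outcomes in advance. This yields a random forest of steps, which does not depend on the policy. The children of a step are the next step of the same project and the first steps of its offspring. Given any history, the subtrees of the projects present are independent, with laws determined by their classes.

### 2.2. Local Priority Policies

For a project engaged without interruption from class $J_0=k$, let $J_i$, $X_i$, and $T_i$ be its class, total offspring vector, and elapsed time after $i$ steps. Let $\zeta\le\infty$ be the first $i$ with $J_i=\partial$. A *run rule* is a stopping time $\tau$ of this process with $1\le\tau\le\zeta$. We write $e_l$ for a unit vector and put $e_\partial=0$ and $d_\partial=0$.

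A *local priority policy* consists of a ranking of the classes and a run rule for each class. It starts each run on the best class in the pool and applies the rule of that class. We name ranked classes by their ranks, with class 1 best.

A set of classes is *closed* if it contains $l$ whenever it contains some $k$ with $k\to l$.

**Definition 1.** *A ranking is* admissible *if $\{1,\ldots,j\}$ is closed for every rank $j$. Projects are* non-deteriorating *for a criterion if ties in its ranking algorithm (Algorithm 1 or 2) can be broken so as to give an admissible ranking.*

Class $k$ is *memoryless* if $k\to l$ implies $l=k$. When all classes are memoryless, every ranking is admissible. No restriction is placed on the classes of offspring.

## 3. The Discounted Problem

Let $0<\beta<1$, with $\beta^\infty=0$. A class-$k$ step earns an expected reward $R_k\in\mathbb R$, discounted to its start, and has expected discounted length $w_k\triangleq\mathbb E_k[1-\beta^D]/(1-\beta)$. Let $V(n)$ be the maximal expected discounted reward, net of switching costs, from pool $n$.

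### 3.1. Adaptive-Greedy Index Algorithm

Suppose that classes $1,\ldots,j$ have been ranked. For $l\le j$, consider a class-$l$ step together with all steps reachable from it in the forest through classes $\le j$. Let $q_{jl}$ be the expectation of $\beta$ raised to their total duration. With $0^0=1$, put

$$Q_j(x)\triangleq\prod_{l\le j}q_{jl}^{\,x_l},\qquad\text{so that}\qquad q_{jl}=\mathbb E_l\big[\beta^DQ_j(A+e_J)\big].$$

These quantities involve neither rewards nor costs. Given indices $\lambda_1,\lambda_2,\ldots$, define $F^1\triangleq0$ and

$$F^{m+1}(x;\lambda)\triangleq F^m(x;\lambda_m)+(\lambda_m-\lambda)\frac{1-Q_m(x)}{1-\beta}.\tag{1}$$

For a class $k\notin\{1,\ldots,m-1\}$, consider the single-project stopping problem

$$\Gamma^m_k(\lambda)\triangleq\max_\tau\ \mathbb E_k\Big[-c_k+\sum_{i<\tau}\beta^{T_i}(R_{J_i}-\lambda w_{J_i})+\beta^{T_\tau}\big(F^m(X_\tau+e_{J_\tau};\lambda)-d_{J_\tau}\big)\Big].\tag{2}$$

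Payoffs are bounded and discounted, so the maximum is attained. For fixed $\tau$, the expectation is affine in $\lambda$. With $Q_0\equiv1$, its slope is

$$-\frac{\mathbb E_k[1-\beta^{T_\tau}Q_{m-1}(X_\tau+e_{J_\tau})]}{1-\beta}\in\Big[-\frac1{1-\beta},-1\Big].$$

Hence $\Gamma^m_k$ has a unique root. For $m=1$, unit steps, and no setdown costs, this root is the switching index of [8,9] without delays.

> **Algorithm 1:** Adaptive-greedy algorithm with interruptions.
>
> **for** $m:=1,2,\ldots$ **do**
>
> 1. Choose an unranked class $k$ for which the root of $\Gamma^m_k$ is largest, and name it $m$.
> 2. Let $\lambda_m$ be that root, and let $\tau_m$ attain (2) at $\lambda_m$.
> 3. If the chosen class is $\circ$, set $m^\circ:=m$ and **stop**.

Let $\pi^*$ be the local priority policy with this ranking and the rules $\tau_m$. It never starts a run on an unranked class.

**Theorem 1.** *The output of Algorithm 1 has the following properties.*

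(a) *Let $m\le m^\circ$, and suppose that $\{1,\ldots,j\}$ is closed for every $j\le m$. From any pool whose best class is $m$, some optimal policy begins with a run on class $m$ under rule $\tau_m$.*

(b) *If the ranking is admissible, then $\pi^*$ is optimal from every pool $n$, and*

$$V(n)=\frac1{1-\beta}\Big[\lambda_{m^\circ}+\sum_{j<m^\circ}(\lambda_j-\lambda_{j+1})\big(1-Q_j(n)\big)\Big].\tag{3}$$

Formula (3) has the form known for open bandits without switching costs [2,5]. The costs enter only through the indices and their order.

### 3.2. Proving Theorem 1

**Lemma 1.** *Every root at iteration $m+1$ is at most $\lambda_m$.*

**Proof.** By (1), $F^{m+1}(\cdot\,;\lambda_m)=F^m(\cdot\,;\lambda_m)$. Hence $\Gamma_k^{m+1}(\lambda_m)=\Gamma_k^m(\lambda_m)\le0$. □

The *$\lambda$-excess* of a sequence of consecutive runs is its net reward minus $\lambda$ per period, discounted to its start. An *$m$-cycle* begins at a pool with no class $<m$. It consists of one arbitrary run, after which $\pi^*$ is followed until no class $<m$ is left. It may last forever.

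**Lemma 2.** *Under the hypothesis of Theorem 1(a):*

(a) *Following $\pi^*$ from pool $x$ until no class $<m$ is left has expected $\lambda$-excess $F^m(x;\lambda)$, for every $\lambda$.*

(b) *Every $m$-cycle has expected $\lambda_m$-excess at most zero. Equality holds if its first run is on class $m$ under $\tau_m$.*

**Proof.** Part (a) is trivial for $m=1$. Suppose that it holds for $m$. After the first run of an $m$-cycle, the pool agrees with $X_\tau+e_{J_\tau}$ on classes $<m$. The expected excess of the cycle is therefore the expectation in (2). Part (b) follows from the choice of $\lambda_m$ and $\tau_m$.

To obtain (a) for $m+1$, follow $\pi^*$ until no class $\le m$ is left. The policy first clears classes $<m$ and then performs $m$-cycles of zero expected $\lambda_m$-excess. The total expected $\lambda_m$-excess is thus $F^m(x;\lambda_m)$.

Since $\{1,\ldots,m\}$ is closed, only steps of these classes are performed. The procedure finishes exactly when all steps reachable from $x$ through these classes have been performed. Its duration $T$ therefore satisfies $\mathbb E[\beta^T]=Q_m(x)$, wherever the interruptions occur. Changing the rate from $\lambda_m$ to $\lambda$ now gives (1). □

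**Proof of Theorem 1.** By discounted dynamic programming, $V$ is bounded and

$$V(n)=\max_{k,\tau}\ \mathbb E\big[\text{discounted net reward of the run}+\beta^{T_\tau}V(n')\big],$$

where $k$ ranges over the classes present and $n'$ is the next pool. Call a maximizing run *conserving*. A policy that uses only conserving runs is optimal, and the first run of an optimal policy is conserving.

(a) We use induction on $m$. By the induction hypothesis, there is an optimal policy $\sigma$ that uses the run of $\pi^*$ at every pool containing a class $<m$, and a fixed conserving run at every other pool. Start $\sigma$ from a pool whose best class is $m$. Its trajectory is a sequence of $m$-cycles.

*The tagged family.* Tag a class-$m$ project in the initial pool. Let $\mathcal P$ consist of all its steps, together with all steps reachable from them through classes $<m$. A cycle that begins with the tagged project performs only steps in $\mathcal P$. Any other cycle performs none, because no class $<m$ is present when it begins. Call these other cycles *untagged*.

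*A competing policy.* Define $\sigma'$ in two phases. In the first, it performs $m$-cycles on the tagged project, with rule $\tau_m$, until that project has ended. This is well defined: since $\{1,\ldots,m\}$ is closed, after each cycle the tagged project has either ended or is in class $m$. By Lemma 2(b), this phase has zero expected $\lambda_m$-excess. If $\mathcal P$ is finite, the phase performs exactly the steps in $\mathcal P$. Otherwise it lasts forever.

In the second phase, $\sigma'$ simulates $\sigma$ from the beginning. It skips the cycles on the tagged project, whose outcomes it already knows, and performs the untagged cycles. Every project needed is present, in the same class as under $\sigma$. Cycles consist of complete runs, so each untagged cycle has the same rewards and costs under both policies.

*Comparison.* Let cycle $i$ of $\sigma$ begin at time $s_i$ and have $\lambda_m$-excess $Z_i$. Let $\mathcal H_i$ be the history at $s_i$, including the project chosen. Lemma 2(b) gives $z_i\triangleq\mathbb E[Z_i\mid\mathcal H_i]\le0$.

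Let $r_i\le\infty$ be the total duration of the steps in $\mathcal P$ that $\sigma$ has not performed by time $s_i$. If cycle $i$ is untagged, then $\sigma'$ begins it at time $s_i+r_i$. Moreover, $r_i$ and $Z_i$ are then independent given $\mathcal H_i$, since they depend on disjoint unexplored subtrees. Writing $v$ for the value of a policy, we obtain

$$\begin{aligned}
v(\sigma)-\frac{\lambda_m}{1-\beta}&=\mathbb E\sum_i\beta^{s_i}z_i\ \le\ \mathbb E\sum_{i\text{ untagged}}\beta^{s_i}\,\mathbb E[\beta^{r_i}\mid\mathcal H_i]\,z_i\\
&=\mathbb E\sum_{i\text{ untagged}}\beta^{s_i+r_i}Z_i\ =\ v(\sigma')-\frac{\lambda_m}{1-\beta}.
\end{aligned}$$

The sums converge absolutely, since the $Z_i$ are bounded and each cycle lasts at least one period. Hence $\sigma'$ is optimal, which proves (a).

(b) By (a), every run of $\pi^*$ is conserving, so $\pi^*$ is optimal. It clears classes $<m^\circ$ and then performs $m^\circ$-cycles of zero expected excess. Thus $V(n)=\lambda_{m^\circ}/(1-\beta)+F^{m^\circ}(n;\lambda_{m^\circ})$, which is (3). □

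### 3.3. Thresholds for Memoryless Classes

**Proposition 1.** *Let class $k$ be memoryless and unranked at iteration $m$, and let $\lambda\le\lambda_{m-1}$, with $\lambda_0=\infty$. Reading $\lambda_m$ as $\lambda$, define*

$$\Phi(x)\triangleq\sum_{j<m}\frac{\lambda_j-\lambda_{j+1}}{1-\beta}\big(1-\mathbb E_k[\beta^DQ_j(A)]\big)\big(1-Q_j(x)\big),$$

$$\theta\triangleq R_k-\lambda w_k+\mathbb E_k[\beta^DF^m(A;\lambda)]+d_k\big(1-\mathbb E_k[\beta^D1_{\{J=k\}}]\big).$$

*Then (2) is attained by interrupting at the first $i\ge1$ with $\Phi(X_i)>\theta$, and*

$$\Gamma_k^m(\lambda)=-c_k-d_k+\theta+\mathbb E_k\sum_{1\le i<\zeta}\beta^{T_i}\big(\theta-\Phi(X_i)\big)^+.\tag{4}$$

**Proof.** Let $Y_i$ be the quantity inside the expectation in (2) for $\tau=i$, so that $Y_0=-c_k-d_k$. Since $Q_j(x+A)=Q_j(x)Q_j(A)$ and $Q_j(e_k)=1$, the conditional mean of $Y_{i+1}-Y_i$ on $\{i<\zeta\}$ is $\beta^{T_i}(\theta-\Phi(X_i))$.

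We have $\Phi(0)=0$, and $\Phi(X_i)$ is nondecreasing in $i$ by Lemma 1. After the compulsory first step, the stated rule therefore collects all the positive increments and no negative ones. □

Thus each index of a memoryless class solves a scalar equation involving only an uncontrolled random walk. For other classes, (2) has a multidimensional state, and we make no claim about its complexity.

## 4. The Average-Cost Problem

Now let $\circ$ represent idling. It has no costs and is never produced by another project or as an offspring. Let there be $K$ other classes, and give $\circ$ rank $K+1$. The vector $n$ now counts the projects of these $K$ classes, including the engaged one. A step incurs holding cost $(h\cdot n)D$, where $h_k>0$.

Put $t_k\triangleq\mathbb E_k[D]$ and $M_{kl}\triangleq\mathbb E_k[A_l+1_{\{J=l\}}]$.

**Assumption 1.** *For all $k$, $t_k<\infty$ and $\mathbb E_k|A|^2<\infty$. The matrix $(M_{kl})_{k,l\le K}$ has spectral radius less than one.*

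The average cost $g(\pi)$ is the upper limit, as $N\to\infty$, of the expected holding and switching cost of the first $N$ steps divided by their expected duration. Its infimum over policies is $g^*$.

Define the step rates $\rho_k$ and birth rates $b_l$ by

$$\rho_l=\sum_{k\le K+1}\rho_kM_{kl}\quad(l\le K),\qquad\sum_{k\le K+1}\rho_kt_k=1,\qquad b_l\triangleq\sum_{k\le K+1}\rho_k\mathbb E_k[A_l].\tag{5}$$

By Assumption 1, these equations have a unique solution.

### 4.1. Two-Stage Construction of the Policy

The first stage is Klimov's algorithm [3,21], which ignores switching costs.

> **Algorithm 2:** Klimov's ranking.
>
> Let $S_K$ be the set of all classes other than $\circ$.
>
> **for** $j:=K,\ldots,1$ **do**
>
> 1. Solve $B^j_k=t_k+\sum_{l\in S_j}M_{kl}B^j_l$ for $k\in\mathcal K$.
> 2. Set $y_j:=\min_{k\in S_j}\big(h_k-\sum_{i>j}y_iB^i_k\big)/B^j_k$.
> 3. Name a minimizer $j$, and set $S_{j-1}:=S_j\setminus\{j\}$.

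By construction, $y_j\ge0$ and $h_k=\sum_{j\ge k}y_jB^j_k$. Define

$$W_j(n)\triangleq\sum_{l\le j}B^j_ln_l,\qquad\Phi_k(n)\triangleq\sum_{j<k}y_jB^j_kW_j(n).\tag{6}$$

Then $h\cdot n=\sum_jy_jW_j(n)$. The function $\Phi_k$ is linear, has nonnegative coefficients, and involves only classes $<k$. With $\Delta_j\triangleq W_j(A+e_J-e_k)$ for a class-$k$ step, put

$$v_k\triangleq\tfrac12\sum_jy_j\mathbb E_k[\Delta_j^2],\qquad G\triangleq\sum_{k\le K+1}\rho_kv_k.$$

The second stage concerns one project, processed until it ends. Each step in class $l$ is charged $\Phi_l(x)$, where $x$ counts the offspring produced earlier in the current run. An interruption in class $l$ costs $d_l$. It is followed by a new run, which costs $c_l$ and resets $x$ to zero. Let $u_k$ be the minimal expected total charge from class $k$, including the first setup.

By Assumption 1, the expected number of remaining steps is bounded over the classes. Hence $\mathbb E_k\sum_{i<\zeta}|X_i|<\infty$, and so $u_k<\infty$. Dynamic programming with nonnegative costs gives, with $u_\partial=0$,

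$$u_k=c_k+\min_\tau\mathbb E_k\Big[\sum_{i<\tau}\Phi_{J_i}(X_i)+d_{J_\tau}+u_{J_\tau}\Big].\tag{7}$$

In this section, $\pi^*$ is the local priority policy with Klimov's ranking and rules attaining (7). It idles one step at a time, and only when $n=0$.

**Theorem 2.** *Suppose that Assumption 1 holds.*

(a) *Every policy satisfies $g(\pi)\ge G+\sum_{k\le K}b_ku_k$.*

(b) *If Klimov's ranking is admissible, then $\pi^*$ attains this bound and is optimal.*

(c) *If class $k\le K$ is memoryless, then (7) is attained by interrupting as soon as $\Phi_k(X_i)>\theta_k$. Here $\theta_k\ge0$ is the unique nonnegative solution of*

$$\mathbb E_k\sum_{0\le i<\zeta}\big(\theta_k-\Phi_k(X_i)\big)^+=c_k+d_k.\tag{8}$$

*If all classes are memoryless, then $g^*=G+\sum_{k\le K}(\rho_k\theta_k-b_kd_k)$.*

Since $\Phi_k$ is linear, (8) concerns a one-dimensional random walk, however large $K$ is. The threshold $\theta_k$ does not depend on the switching costs of other classes.

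### 4.2. Proving Theorem 2

For $L>0$, let $f_L(w)\triangleq\int_0^w\min(z,L)\,dz$, and put

$$U\triangleq\tfrac12\sum_jy_jW_j^2,\qquad U^L\triangleq\sum_jy_jf_L(W_j).$$

Define $\Phi^L_k$ by replacing $W_j$ with $\min(W_j,L)$ in (6). Define $u_k^L$ as $u_k$, with charges $\Phi^L$.

**Lemma 3.** *Let a class-$k$ step take the population from $n$ to $n'$. Then*

$$t_k\,h\cdot n+\mathbb E[U(n')]-U(n)=\Phi_k(n)+v_k,\tag{9}$$

$$t_k\,h\cdot n+\mathbb E[U^L(n')]-U^L(n)\ge\Phi^L_k(n)+v^L_k-C|n|/L,\tag{10}$$

*where $C$ depends only on the model and $v_k^L\to v_k$ as $L\to\infty$. Moreover, $u_k^L\to u_k$.*

**Proof.** The equation for $B^j_k$ gives $\mathbb E_k[\Delta_j]=-t_k+B^j_k1_{\{k>j\}}$. Expanding the squares yields (9).

Since $f_L$ is convex and equals $w^2/2$ on $[0,L]$,

$$f_L(W_j+\Delta_j)-f_L(W_j)\ge\min(W_j,L)\Delta_j+\tfrac12\Delta_j^2\,1_{\{|\Delta_j|\le L/2\}}1_{\{W_j\le L/2\}}.$$

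Take expectations, multiply by $y_j$, and sum. Using $1_{\{W_j>L/2\}}\le2W_j/L$, we obtain (10) with $v_k^L=\frac12\sum_jy_j\mathbb E_k[\Delta_j^21_{\{|\Delta_j|\le L/2\}}]$.

Finally, consider any strategy in the single-project problem, and let $X_i$ count all the project's offspring so far. Truncation lowers the total charge by at most a constant times $\sum_j\sum_{i<\zeta}(W_j(X_i)-L)^+$. The mean of this bound does not depend on the strategy, and it tends to zero by dominated convergence. □

Let $n_N$ be the population after $N$ steps, and let $H_N$ be the expected duration of those steps. Let $N_k$ be the expected number of them that are of class $k$.

**Lemma 4.** *If $g(\pi)<\infty$, or if $\pi$ idles only when $n=0$, then $\mathbb E|n_N|=O(\sqrt N)$ and $N_k/H_N\to\rho_k$.*

**Proof.** In the first case, $\sum_{i<N}\mathbb E|n_i|=O(N)$. The population falls by at most one per step. With $a=\mathbb E|n_N|$, this gives

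$$a^2/2\le\sum_{i=N}^{N+\lfloor a\rfloor}\mathbb E|n_i|=O(N+a),$$

so $a=O(\sqrt N)$. In the second case, $W_K$ has negative drift whenever it is positive, and hence $\mathbb E[W_K(n_N)^2]=O(N)$.

In both cases, divide the identities

$$\mathbb E[n_{N,l}]-n_{0,l}=\sum_kN_kM_{kl}-N_l,\qquad H_N=\sum_kN_kt_k$$

by $H_N\ge N$. Every limit point of $(N_k/H_N)_k$ solves (5). □

**Proof of Theorem 2.** (a) We may assume that $g(\pi)<\infty$. Consider the runs begun during the first $N$ steps, and cut the last one at step $N$ by a fictitious interruption.

During any run the population is at least $X_i$, componentwise. Apply (7) with $\Phi^L$. Given the past, the expected switching costs of the run plus the sum of $\Phi^L$ over its steps is at least $u^L_k-\mathbb E[u^L_{J_\tau}]$.

These lower bounds telescope over the runs of each project. Their sum is the total of $u^L$ over the initial and newborn projects, minus its total over the projects present after step $N$. By Lemma 4, the expectation of this sum is $H_N\sum_kb_ku_k^L+o(N)$.

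Now sum (10) over the first $N$ steps and add the switching costs. We have $\mathbb E[U^L(n_N)]=o(N)$, because $U^L$ grows at most linearly. Also, $\sum_{i<N}\mathbb E|n_i|=O(N)$. It follows that

$$g(\pi)\ge\sum_k\rho_kv_k^L+\sum_kb_ku_k^L-C'/L,$$

with $C'$ independent of $L$. Let $L\to\infty$.

(b) When $\pi^*$ begins a run on class $m\le K$, no class $<m$ is present. By admissibility, $J_i\le m$ throughout the run. Since $\Phi_{J_i}$ involves only classes $<J_i$, we have $\Phi_{J_i}(n)=\Phi_{J_i}(X_i)$ at every step. During idle steps $\Phi_{K+1}(n)=0$.

By (7), the expected switching costs of a run plus its sum of $\Phi$ therefore equal $u_m-\mathbb E[u_{J_\tau}]$. Complete the run in progress at step $N$ and telescope, using $u\ge0$. This bounds the expected total over the first $N$ steps by $H_N\sum_kb_ku_k+o(N)$. Summing (9), and using $U\ge0$ and Lemma 4, gives $g(\pi^*)\le G+\sum_kb_ku_k$.

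(c) Let $\mu_k=\mathbb P_k(J=\partial)>0$. For every run rule, $\mathbb P_k(J_\tau=\partial)=\mu_k\mathbb E_k[\tau]$. With $\theta_k\triangleq\mu_k(d_k+u_k)$, Equation (7) becomes

$$c_k+d_k=\max_\tau\mathbb E_k\sum_{i<\tau}\big(\theta_k-\Phi_k(X_i)\big).$$

The summands start at $\theta_k\ge0$ and are nonincreasing, which gives the rule and (8). The left-hand side of (8) is strictly increasing for $\theta_k\ge0$, so the solution is unique. If all classes are memoryless, then $b_k=\rho_k\mu_k$, and hence $b_ku_k=\rho_k\theta_k-b_kd_k$. □

### 4.3. Projects That May Deteriorate

**Corollary 1.** *Under Assumption 1 alone, some local priority policy $\pi$ with Klimov's ranking satisfies*

$$g(\pi)-g^*\le\sum_{k<l\le K}\rho_k\,\mathbb P_k(J=l)\,(c_l+d_l).$$

**Proof.** Modify the model by treating each transition $k\to l$ with $l>k$ as the end of one project and the birth of another. This leaves $M$, $\rho$, and the ranking unchanged, and makes the ranking admissible.

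Any original policy can be imitated in the modified model at an extra cost of at most $c_l$ per such transition. The optimal policy of the modified model can be used in the original one at an extra cost of $d_l$ per such transition. By Lemma 4, these transitions occur at rate $\rho_k\mathbb P_k(J=l)$ under any policy of finite cost. □

## 5. Application to Scheduling with Costly Preemption

### 5.1. Jobs with Increasing Hazard Rates

Consider jobs of finitely many types. Their arrival vectors are i.i.d. across periods and independent of service. Idling takes one period and has no reward or cost.

A job may first need a one-off setup delay, which is a single step of random length. It is then served in unit steps. Its completion probability is nondecreasing in the service attained, and eventually constant. Known lengths are a special case. The class of a job records its type and progress.

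The costs $c$, $d$, and $h$ depend only on the type. Under discounting, a job earns a type-dependent reward $r\ge0$ on completion. This includes discounted holding costs, with $r=h/(1-\beta)$.

**Proposition 2.** *These jobs are non-deteriorating for the discounted criterion. Under Assumption 1, they are also non-deteriorating for the average criterion.*

**Proof.** *Discounted criterion.* Suppose that the first $m-1$ choices are admissible and that idling is still unranked. Let $\lambda$ be the largest root at iteration $m$.

Add a new permanent class with unit steps, reward $\lambda$, and no costs or offspring. Its root is $\lambda$ at every iteration. By Lemma 1, it can take rank $m$ and play the role of $\circ$ in Theorem 1. Consider a pool that contains it, the idle project, and a class-$k$ job, but no class $<m$. By (2) and (3), the best value attainable by beginning with class $k$ is $\lambda/(1-\beta)+\Gamma_k^m(\lambda)$. The same holds for the idle class.

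Let $k\to l$, with $l\ne k$ and both classes unranked. Replace the class-$k$ job by a class-$l$ job. Any policy that began with the former can be imitated without loss:

- If $k$ is the setup-delay class, idle for a simulated delay and then proceed as before.
- Otherwise, couple the completion events so that the more advanced job finishes no later. Once it has finished, idle in place of the remaining steps of the simulated job.

Hence $\Gamma_k^m(\lambda)\le\max\{\Gamma_l^m(\lambda),\Gamma^m_{\rm idle}(\lambda)\}$. So either idling has the largest root, or some class with the largest root has no unranked successor other than itself. Either choice preserves admissibility.

*Average criterion.* Let $a_k$ be the mean remaining processing time in class $k$, and let $\alpha_l$ be the arrival rates. If $S_j$ is closed, then

$$B^j_k=a_k\Big(1+\sum_{l\in S_j}\alpha_lB^j_l\Big),\qquad k\in S_j.$$

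Suppose that $S_j,\ldots,S_K$ are closed and that $k\to l$ within $S_j$. Then $a_k\ge a_l$ and $h_k=h_l$, so the ratio in Algorithm 2 is no larger for $k$ than for $l$. Some minimizer therefore has no predecessor in $S_j$ other than itself. Removing it leaves a closed set. □

### 5.2. The Multi-Class M/M/1 Queue

Consider a uniformized multi-class M/M/1 queue. In each period at most one event occurs: a class-$l$ arrival, with probability $\alpha_l$, or completion of the engaged class-$k$ job, with probability $\mu_k$. Let $\sigma_j=\sum_{l\le j}\alpha_l/\mu_l$, with $\sigma_K<1$.

Algorithm 2 gives the order $h_1\mu_1\ge\cdots\ge h_K\mu_K$. By Theorem 2, it is optimal to start jobs in this order, and to interrupt a class-$k$ job as soon as

$$\sum_{j<k}\frac{h_j\mu_j-h_{j+1}\mu_{j+1}}{1-\sigma_j}\sum_{l\le j}\frac{n_l}{\mu_l}>\theta_k.$$

For two classes, put $\varphi=(h_1\mu_1-h_2\mu_2)/(\mu_1-\alpha_1)$. The rule is $\varphi n_1>\theta_2$, where

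$$\frac1{\alpha_1+\mu_2}\sum_{x\ge0}(\theta_2-\varphi x)^+\Big(\frac{\alpha_1}{\alpha_1+\mu_2}\Big)^x=c_2+d_2.$$

The dependence on the whole backlog matters. Take $h_1=h_2=1$, $\alpha_1=1/8$, $\mu_1=1/2$, $\alpha_2=1/(4L)$, and $\mu_2=1/L$. Let $d_2=L$ be the only switching cost. As $L\to\infty$, the preemptive-priority cost $G$ stays bounded and $\theta_2\sim\sqrt{L/3}$. Hence $g^*\sim\sqrt{L/48}$.

Now consider a policy based on continuation and switching indices as in [8,9], with the former at least the latter and a fixed tie-breaking order. It interrupts class 2 either at every class-1 arrival or never. The first choice incurs switching costs at rate $L/32$. The second incurs class-1 holding costs at rate at least $L/32$. Every such policy is therefore worse than $\pi^*$ by an unbounded factor.

### 5.3. What Happens When Setup Delays Recur?

A delay on resumption makes the duration of the tagged family depend on the policy. Local priority policies can then fail to be optimal.

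Let $\beta=1/2$, with no switching costs. A project has two unit steps, with rewards 100 and 12. Its first step creates a one-step project with reward 19. Resuming it after an interruption takes one extra period. A permanent project pays $r$ per period.

For $r\in\{0,3\}$, the step with reward 100 comes first. From then on, continuing is worth $21.5+r/2$, and interrupting is worth $22+r/4$. It is thus optimal to interrupt if the only permanent project pays 0, and to continue if one paying 3 is also waiting. No local rule can make this distinction.

## 6. Conclusions

For non-deteriorating projects, the index theorem for open bandits extends to arbitrary nonnegative setup and setdown costs. Indices still determine which project to start. Hysteresis takes the form of a stopping rule on the backlog of better projects. For memoryless Klimov networks, this gives the optimal policy for every interruption cost between the preemptive and nonpreemptive extremes.

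We have not solved the problem for deteriorating projects, where Corollary 1 gives only an additive bound, or for setup delays that recur on resumption.

## References

1. Gittins, J.C.; Jones, D.M. A dynamic allocation index for the sequential design of experiments. In *Progress in Statistics*; North-Holland: Amsterdam, 1974; pp. 241–266.
2. Whittle, P. Arm-acquiring bandits. *Ann. Probab.* **1981**, *9*, 284–292.
3. Klimov, G.P. Time-sharing service systems. I. *Theory Probab. Appl.* **1974**, *19*, 532–551.
4. Lai, T.L.; Ying, Z. Open bandit processes and optimal scheduling of queueing networks. *Adv. Appl. Probab.* **1988**, *20*, 447–472.
5. Weiss, G. Branching bandit processes. *Probab. Eng. Inf. Sci.* **1988**, *2*, 269–278.
6. Scully, Z.; Harchol-Balter, M. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.
7. Banks, J.S.; Sundaram, R.K. Switching costs and the Gittins index. *Econometrica* **1994**, *62*, 687–694.
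8. Asawa, M.; Teneketzis, D. Multi-armed bandits with switching penalties. *IEEE Trans. Automat. Control* **1996**, *41*, 328–348.
9. Niño-Mora, J. Fast two-stage computation of an index policy for multi-armed bandits with setup delays. *Mathematics* **2021**, *9*, 52.
10. Van Oyen, M.P.; Pandelis, D.G.; Teneketzis, D. Optimality of index policies for stochastic scheduling with switching penalties. *J. Appl. Probab.* **1992**, *29*, 957–966.
11. Bergemann, D.; Välimäki, J. Stationary multi-choice bandit problems. *J. Econ. Dyn. Control* **2001**, *25*, 1585–1594.
12. Guha, S.; Munagala, K. Multi-armed bandits with metric switching costs. In *Proceedings of ICALP*, 2009.
13. Li, J.; Liu, D. Multi-token Markov game with switching costs. arXiv:2107.05822, 2021.
14. Drekic, S.; Stanford, D.A. Threshold-based interventions to optimize performance in preemptive priority queues. *Queueing Syst.* **2000**, *35*, 289–315.
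15. Scully, Z.; Harchol-Balter, M. How to schedule near-optimally under real-world constraints. arXiv:2110.11579, 2021.
16. Ramakrishna, S.; Peng, E.; Scully, Z. Priority scheduling in the M/G/1 with preemption overhead. arXiv:2605.01522, 2026.
17. Bell, C.E. Optimal operation of an M/G/1 priority queue with removable server. *Oper. Res.* **1973**, *21*, 1281–1290.
18. Tsitsiklis, J.N. A short proof of the Gittins index theorem. *Ann. Appl. Probab.* **1994**, *4*, 194–199.
19. Whittle, P. Multi-armed bandits and the Gittins index. *J. R. Statist. Soc. Ser. B* **1980**, *42*, 143–149.
20. Bertsimas, D.; Paschalidis, I.C.; Tsitsiklis, J.N. Branching bandits and Klimov's problem: Achievable region and side constraints. *IEEE Trans. Automat. Control* **1995**, *40*, 2063–2075.
21. Bertsimas, D.; Niño-Mora, J. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Math. Oper. Res.* **1996**, *21*, 257–306.
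22. Stidham, S., Jr. Cost models for stochastic clearing systems. *Oper. Res.* **1977**, *25*, 100–127.
23. Chow, Y.S.; Robbins, H.; Siegmund, D. *Great Expectations: The Theory of Optimal Stopping*; Houghton Mifflin: Boston, 1971.
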